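\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\mH}{\mathcal H}
\newcommand{\mI}{\mathcal I}
\newcommand{\mN}{\mathcal N}
\newcommand{\bbR}{\mathbb R}
\newcommand{\hx}{\hat x}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\prox}{prox}

\title{Sharp Convergence Range and Rates of the Two-step Krasnosel'ski\u{\i}--Mann Algorithm with Adaptive Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine when, and how fast, the Two-step Krasnosel'ski\u{\i}--Mann Algorithm (TKMA) of He, Li, Lin and Han converges in a real Hilbert space. Let $t\in[0,1]$ be its combination coefficient and let $a=(1-\alpha)/\alpha$. We prove that TKMA converges weakly for every $\alpha$-averaged operator with a fixed point if and only if $t\le a$. For $t<a$, the fixed-point residual and the distance between successive iterates are $o(1/\sqrt k)$. This rate was previously known only for $\alpha\le1/2$ and under a summability hypothesis on the momentum parameters, and we remove both restrictions. The worst-case residual is asymptotic to $(2e(a-t)k)^{-1/2}$ for $t<a$, and to $(ea(a^2-2a+5)k)^{-1/4}$ at the threshold $t=a$. For proximal gradient operators there is no threshold and the rate improves: for every $t\in[0,1]$ and every step size in $(0,2/L)$, TKMA converges weakly, and the residual and the objective error are both $o(1/k)$. This covers the image denoising and matrix completion experiments for which TKMA was designed.
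\end{abstract}

\noindent\textbf{Key words.} Two-step Krasnosel'ski\u{\i}--Mann algorithm, adaptive momentum, averaged operator, worst-case convergence rate, proximal gradient operator

\smallskip
\noindent\textbf{AMS subject classifications.} 47H09, 47J26, 65K05, 90C25

\section{Introduction}
Many algorithms for nonsmooth convex problems in imaging and data analysis compute a fixed point of an operator $T$ on a real Hilbert space $\mH$. Typically $T$ is $\alpha$-averaged for some $\alpha\in(0,1)$, that is, $T=(1-\alpha)\mI+\alpha\mN$, where $\mI$ is the identity and $\mN$ is nonexpansive. We assume throughout that the set $\Fix(T)$ of fixed points is nonempty, and we write
\[
a:=\frac{1-\alpha}{\alpha}.
\]
The Picard iteration $x^{k+1}=Tx^k$ is a Krasnosel'ski\u{\i}--Mann (KM) iteration of $\mN$, and so it converges weakly \cite{Groetsch}. Davis and Yin \cite{DY} showed that its residual $\|Tx^k-x^k\|$ is $o(1/\sqrt k)$, and that it is $o(1/k)$ for proximal gradient operators. For $\alpha=1/2$, Gu and Yang \cite{GY} sharpened a bound of Br\'ezis and Lions \cite{BL} by computing the exact worst-case residual, which is attained when $\mN$ is a plane rotation. Faster rates for general nonexpansive operators are achieved by the Halpern iteration, with $O(1/k)$ \cite{Lieder}, and by the Fast KM algorithm, with $o(1/k)$ \cite{BN}.

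He, Li, Lin and Han \cite{HLLH} recently introduced the Two-step KM Algorithm (TKMA)
\begin{equation}\label{TKMA}
x^{k+1}=(1-t)T^2x^k+t\big(Tx^k+\theta_k(Tx^k-x^k)\big),\qquad
\theta_k:=\frac{\ip{Tx^k-x^k}{T^2x^k-Tx^k}}{\|Tx^k-x^k\|^2},
\end{equation}
and reported that it outperforms these methods on image denoising and matrix completion. They proved weak convergence \cite[Theorem 4.4]{HLLH} when $\alpha\le1/2$ and $t\in(0,1)$, and when $\alpha>1/2$ and
\begin{equation}\label{oldrange}
0<t<\tfrac14\,a\big(a+\sqrt{a^2+8}\big).
\end{equation}
They also proved that $\|x^{k+1}-x^k\|=o(1/\sqrt k)$ \cite[Theorem 4.8]{HLLH}, provided that
\begin{equation}\label{oldhyp}
\alpha\le\frac12\qquad\text{and}\qquad\sum_{k=0}^\infty|\theta_{k+1}-\theta_k|<+\infty.
\end{equation}
To our knowledge these are the best guarantees available for TKMA; the later paper \cite{ZLY} uses it as a numerical baseline. They leave three gaps. The series in \eqref{oldhyp} depends on the whole trajectory, and it can diverge even on the real line (Remark \ref{rem:series}). No rate is stated for $\alpha>1/2$. Finally, the experiments of \cite{HLLH} use $t=1/2$ with operators whose standard averagedness constants give $a\le0.005$, far outside \eqref{oldrange}.

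In this work, we close these gaps without modifying the algorithm. We allow every $t\in[0,1]$, and our contributions are the following.
\begin{itemize}
\item[$(i)$] TKMA converges weakly for all $\alpha$-averaged operators if and only if $t\le a$. For $t<a$ it has the rate $o(1/\sqrt k)$, together with an explicit bound for every $k$, and neither condition in \eqref{oldhyp} is needed (Theorem \ref{thm:main}). For $\alpha>1/2$, the bound in \eqref{oldrange} is strictly smaller than $a$.
\item[$(ii)$] The worst-case value $W_k$ of $\|Tx^k-x^k\|/\|x^0-\hx\|$, where $\hx\in\Fix(T)$, satisfies
\[
W_k\sim\big(2e(a-t)k\big)^{-1/2}\quad\text{if }t<a,\qquad
W_k\sim\big(ea(a^2-2a+5)k\big)^{-1/4}\quad\text{if }t=a
\]
(Theorem \ref{thm:sharp}). Thus we obtain both the exact exponents and the exact leading constants.
\item[$(iii)$] For proximal gradient operators with any step size in $(0,2/L)$, TKMA converges weakly for every $t\in[0,1]$. The residual, the distance between successive iterates and the objective error are all $o(1/k)$ (Theorem \ref{thm:pg}).
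\end{itemize}

Section \ref{sec:pre} recalls the fixed-point formulation of composite optimization and some standard tools. Section \ref{sec:step} studies one iteration of TKMA, and Section \ref{sec:conv} proves the three theorems. Section \ref{sec:app} applies them to image denoising and matrix completion, and Section \ref{sec:end} concludes.

\section{Fixed-point formulations and preliminaries}\label{sec:pre}
In this section, we collect the known facts used below. Let $T$ be $\alpha$-averaged and let $R:=T-\mI$. Then $\mN=\mI+(1+a)R$, and the nonexpansiveness of $\mN$ reads
\begin{equation}\label{bracket}
[x,y]:=-2\ip{Rx-Ry}{x-y}-(1+a)\|Rx-Ry\|^2=\alpha\big(\|x-y\|^2-\|\mN x-\mN y\|^2\big)\ge0.
\end{equation}
In particular, $\|Rx\|\le\frac{2}{1+a}\|x-\hx\|$ for $\hx\in\Fix(T)$.

The principal example comes from minimizing $F:=f+g$. Here $f:\mH\to\bbR$ is convex with an $L$-Lipschitz gradient, $L>0$, the function $g$ is proper, lower semicontinuous and convex, and $F$ attains its minimum $F^*$. The minimizers of $F$ are the fixed points of the proximal gradient operator
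\begin{equation}\label{PG}
T=\prox_{\beta g}\circ(\mI-\beta\nabla f),\qquad\beta\in(0,2/L),
\end{equation}
where $\prox_{\beta g}(x)$ is the minimizer of $\beta g+\frac12\|\cdot-x\|^2$. This operator is $\alpha$-averaged with $\alpha=2/(4-\beta L)$ (see \cite{CY} and \cite[Section 3.3]{DY}), so that $a=1-\beta L/2\in(0,1)$.

We shall use two standard lemmas. The first combines Lemma 2.47 and Corollary 4.28 of \cite{BC}, and the second is contained in \cite[Lemma 3]{DY}.

\begin{lemma}\label{lem:opial}
Let $T$ be nonexpansive with $\Fix(T)\ne\varnothing$. If $\|Tx^k-x^k\|\to0$ and $\{\|x^k-\hx\|\}$ converges for each $\hx\in\Fix(T)$, then $\{x^k\}$ converges weakly to a point of $\Fix(T)$.
\end{lemma}

\begin{lemma}\label{lem:sum}
If $\{c_k\}$ is nonnegative, nonincreasing and summable, then $c_k\le\frac1{k+1}\sum_{j=0}^\infty c_j$ and $c_k=o(1/k)$.
\end{lemma}

\section{One iteration of the Two-step Krasnosel'ski\u{\i}--Mann Algorithm}\label{sec:step}
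In this section, $T$ is $\alpha$-averaged, $\hx\in\Fix(T)$ and $t\in[0,1]$. If $Tx^k=x^k$, we put $\theta_k:=1$, and the sequence stays constant. We write $x\mapsto x^+$ for one iteration of \eqref{TKMA}, with momentum parameter $\theta$, and we set
\begin{gather*}
u:=Rx,\qquad v:=R(Tx),\qquad u^+:=Rx^+,\qquad s:=v-\theta u,\qquad b:=v-u,\qquad d:=u^+-v,\\
\delta:=1-\theta,\qquad\rho:=\|u\|^2,\qquad\rho^+:=\|u^+\|^2,\qquad X:=\|x-\hx\|^2,\qquad X^+:=\|x^+-\hx\|^2.
\end{gather*}
We also need the three nonnegative numbers
\[
\gamma_0:=[x,\hx],\qquad\gamma_1:=[Tx,\hx],\qquad\mu:=[Tx,x].
\]
When $x=x^k$, we write $u^k,\delta_k,\rho_k,X_k$ for $u,\delta,\rho,X$.

The choice of $\theta$ means that $s\perp u$, and the iteration takes the forms
\begin{equation}\label{forms}
x^+=T^2x-ts=x+(1+\theta)u+(1-t)s=x+(1+t\theta)u+(1-t)v.
\end{equation}
Since $b=s-\delta u$, the definition of $\mu$ gives
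\begin{equation}\label{basic}
\|b\|^2=\delta^2\rho+\|s\|^2,\qquad2\delta\rho=\mu+(1+a)\|b\|^2,\qquad\|v\|^2=\rho-\mu-a\|b\|^2.
\end{equation}
Hence $2\delta\ge(1+a)\delta^2$, which recovers the range of $\theta$ found in \cite[Proposition 4.1]{HLLH}:
\begin{equation}\label{range}
1-2\alpha=\frac{a-1}{a+1}\le\theta\le1.
\end{equation}
Together with $\|\theta u+(1-t)s\|\le\|v\|\le\|u\|$, this shows that
\begin{equation}\label{equiv}
2(1-\alpha)\|u\|\le\|x^+-x\|\le2\|u\|.
\end{equation}
Thus the residual and the distance between successive iterates have the same order.

The analysis in \cite{HLLH} compares consecutive step lengths, which brings in $\theta_{k+1}-\theta_k$. We compare consecutive residuals instead, as is done for the KM iteration in \cite{DY} and for the extragradient method in \cite{GLG}. Then $\theta_{k+1}$ never appears.

\begin{lemma}\label{lem:res}
We have
\begin{align}
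\rho^+&\le\|v\|^2-a\|d\|^2+2t\ip ds,\label{res1}\\
\rho-\rho^+&\ge\mu+(a-t)\big(\|b\|^2+\|d\|^2\big)+t\big(\delta^2\rho+\|d-s\|^2\big).\label{res2}
\end{align}
In particular, if $t\le a$, then $\rho-\rho^+\ge a\delta^2\rho\ge0$.
\end{lemma}
\begin{proof}
Since $x^+-Tx=v-ts$, the inequality $[x^+,Tx]\ge0$ says that $2\ip dv\le2t\ip ds-(1+a)\|d\|^2$. Inserting this into $\rho^+=\|v\|^2+2\ip dv+\|d\|^2$ gives \eqref{res1}. By the last identity in \eqref{basic},
\[
\rho-\rho^+\ge\mu+a\|b\|^2+a\|d\|^2-2t\ip ds.
\]
The first identity in \eqref{basic} turns this into \eqref{res2}, and it also gives the last assertion.
\end{proof}

We next compute the change of the distance to $\hx$. The calculation refines that of \cite[Lemma 4.2]{HLLH}, where the coefficient of $v$ along $u$ is treated as a free variable. We use the fact that it equals $\theta$.

\begin{lemma}\label{lem:dist}
We have
\begin{equation}\label{dist}
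X-X^+=(1+t\theta)\gamma_0+(1-t)\gamma_1+\big((a-t)(1+\theta^2)+t\delta(1+a\theta)\big)\rho+(1-t)(a+t)\|s\|^2.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{forms},
\[
X-X^+=-2(1+t\theta)\ip u{x-\hx}-2(1-t)\ip v{x-\hx}-(1+\theta)^2\rho-(1-t)^2\|s\|^2.
\]
The definitions of $\gamma_0$ and $\gamma_1$ give
\[
-2\ip u{x-\hx}=\gamma_0+(1+a)\rho,\qquad-2\ip v{x-\hx}=\gamma_1+2\theta\rho+(1+a)\big(\theta^2\rho+\|s\|^2\big).
\]
After substitution, the coefficient of $\|s\|^2$ is $(1-t)(a+t)$, and that of $\rho$ is
\[
a+(a-1)t\theta+(a-t-at)\theta^2=(a-t)(1+\theta^2)+t(1-\theta)(1+a\theta).\qedhere
\]
\end{proof}

When $t=a$, the coefficient of $\rho$ in \eqref{dist} vanishes at $\theta=1$. The next lemma will compensate for this. It shows that $b$, $\gamma_0$ and $\mu$ cannot all be small unless the residual is small.

\begin{lemma}\label{lem:link}
If $q>0$ and $qX\le\rho$, then $q\rho\le\|b\|^2+q(\gamma_0+\mu)$.
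\end{lemma}
\begin{proof}
Expanding the three brackets and using $\|v\|^2-\rho-\|b\|^2=2\ip bu$, we get
\[
\gamma_0-\gamma_1+\mu=2\rho+2\ip b{x-\hx+(1+a)u}=2\rho+2\ip b{\mN x-\hx}.
\]
Since $\gamma_1\ge0$ and $\|\mN x-\hx\|^2\le X$, it follows that
\[
2\rho\le\gamma_0+\mu+2\|b\|\sqrt X\le\gamma_0+\mu+\|b\|^2/q+qX.
\]
The hypothesis $qX\le\rho$ now gives the claim.
\end{proof}

\section{Convergence and convergence rate analysis}\label{sec:conv}
In this section, $\{x^k\}$ is generated by \eqref{TKMA} with $t\in[0,1]$, and $D:=\|x^0-\hx\|$ for an arbitrary $\hx\in\Fix(T)$. We first find the range of convergence, then the worst-case residual, and finally the rate for proximal gradient operators.

\subsection{The range of convergence}
We begin with three consequences of \eqref{dist}.

\begin{lemma}\label{lem:fejer}
If $t\le a$, then the following hold:
\begin{itemize}
\item[$(i)$] $X-X^+\ge\frac45(\gamma_0+a\delta\rho)\ge0$;
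\item[$(ii)$] $X-X^+\ge(a-t)(\rho+\rho^+)$;
\item[$(iii)$] $X^2-(X^+)^2\ge\frac a{10}\rho^2$.
\end{itemize}
\end{lemma}
\begin{proof}
By \eqref{range}, $1+a\theta\ge\frac{1+a^2}{1+a}\ge\frac45$, and hence $1+t\theta\ge\min\{1,1+a\theta\}\ge\frac45$. Moreover, $1+\theta^2\ge\frac45(1-\theta)$ for every real $\theta$. Item $(i)$ now follows from \eqref{dist}.

By \eqref{basic}, $\delta\rho\ge\frac{1+a}2\|s\|^2$, so that $\delta(1+a\theta)\rho\ge\frac{1+a^2}2\|s\|^2\ge a\|s\|^2$. Maximizing the right-hand side of \eqref{res1} over $d$ gives $\theta^2\rho\ge\rho^+-(1+t^2/a)\|s\|^2$. Therefore \eqref{dist} yields
\begin{align*}
X-X^+-(a-t)(\rho+\rho^+)&\ge\big(ta+(1-t)(a+t)-(a-t)(1+t^2/a)\big)\|s\|^2\\
&=\big(2t(1-t)+t^3/a\big)\|s\|^2\ge0,
\end{align*}
which is item $(ii)$.

For item $(iii)$, we may assume $\rho>0$. Let $q:=\rho/X$. Then $q\le4/(1+a)^2$, so $q\le4$ and $aq\le1$. By Lemma \ref{lem:link}, \eqref{basic} and item $(i)$,
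\[
\frac a{10}\,q\rho\le\frac a{10}\|b\|^2+\frac{2a}5\mu+\frac1{10}\gamma_0\le\frac45(a\delta\rho+\gamma_0)\le X-X^+.
\]
Multiplying by $X\le X+X^+$ completes the proof.
\end{proof}

Our lower bounds use plane rotations, which are also the extremal examples in \cite{GY}. Identify $\bbR^2$ with $\mathbb C$. For $q\in(0,4\alpha^2]$, choose $z$ with $|z-(1-\alpha)|=\alpha$ and $|z-1|^2=q$, and let $T_q$ be multiplication by $z$. Then $T_q$ is $\alpha$-averaged, the corresponding $\mN$ is a rotation, and $\Fix(T_q)=\{0\}$. We put
\begin{equation}\label{kappa}
\kappa:=\frac{a(1+a)^2}2+2a(1-a)=\frac{a(a^2-2a+5)}2.
\end{equation}

\begin{lemma}\label{lem:rot}
For $T=T_q$, we have $X_k=P(q)^kX_0$ and $\rho_k=qX_k$, where $P$ is a polynomial depending only on $a$ and $t$. As $q\to0$,
\[
P(q)=1-2(a-t)q+O(q^2),\qquad\text{and}\qquad P(q)=1-\kappa q^2+O(q^3)\ \text{ if }t=a.
\]
\end{lemma}
\begin{proof}
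Let $x\ne0$. Since $\mN$ is an isometry, $\gamma_0=\gamma_1=\mu=0$. Moreover, $u=(z-1)x$ and $b=(z-1)u$, so $\rho=qX$ and $\|b\|^2=q\rho$. By \eqref{basic}, $\delta=(1+a)q/2$ and $\|s\|^2=(q-\delta^2)\rho$. Substituting these values into \eqref{dist} gives $X^+=P(q)X$ with the stated expansions.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1)$, $a=(1-\alpha)/\alpha$ and $t\in[0,1]$.
\begin{itemize}
\item[$(i)$] If $t\le a$ and $T$ is $\alpha$-averaged, then $\{x^k\}$ converges weakly to a fixed point of $T$. The residual is nonincreasing, and
\[
\|Tx^k-x^k\|\le\Big(\frac{10}{a(k+1)}\Big)^{1/4}D,\qquad\|Tx^k-x^k\|=o(k^{-1/4}).
\]
\item[$(ii)$] If $t<a$ and $T$ is $\alpha$-averaged, then
\[
\|Tx^k-x^k\|\le\frac D{\sqrt{2(a-t)k}}\quad(k\ge1),\qquad\|Tx^k-x^k\|=o(1/\sqrt k).
\]
\item[$(iii)$] If $t>a$, then there is a linear $\alpha$-averaged operator on $\bbR^2$ for which $\|x^k\|\to\infty$ geometrically from every $x^0\ne0$.
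\end{itemize}
The estimates in $(i)$ and $(ii)$ also hold for $\frac12\|x^{k+1}-x^k\|$.
\end{theorem}
\begin{proof}
Let $t\le a$. By Lemmas \ref{lem:res} and \ref{lem:fejer}, the sequences $\{\rho_k\}$ and $\{X_k\}$ are nonincreasing, and $\sum_k\rho_k^2\le10D^4/a$. Lemma \ref{lem:sum}, applied to $\{\rho_k^2\}$, gives the estimates in $(i)$. Lemma \ref{lem:opial} then gives weak convergence.

If $t<a$, then Lemma \ref{lem:fejer}$(ii)$ yields
\[
2(a-t)k\rho_k\le(a-t)\sum_{j=0}^{k-1}(\rho_j+\rho_{j+1})\le D^2.
\]
This is the explicit bound in $(ii)$. It also shows that $\{\rho_k\}$ is summable, so $\rho_k=o(1/k)$ by Lemma \ref{lem:sum}.

If $t>a$, then $P(q)>1$ for small $q>0$, and $(iii)$ follows from Lemma \ref{lem:rot}. The last assertion follows from \eqref{equiv}.
\end{proof}

\begin{remark}\label{rem:series}
The summability condition in \eqref{oldhyp} is not automatic. Let $\lambda_n:=1-\alpha/2$ if $4$ divides $n$, and $\lambda_n:=1-\alpha$ otherwise. Put $y_n:=\sum_{i\ge n}\prod_{0\le j<i}\lambda_j$. Let $T:\bbR\to\bbR$ be the continuous function with $Ty_n=y_{n+1}$ that is affine on each $[y_{n+1},y_n]$ and has slope $1-\alpha$ outside $[0,y_0]$. Its slope on $[y_{n+1},y_n]$ is $\lambda_n\in[1-2\alpha,1]$, so $T$ is $\alpha$-averaged, and $T0=0$. In dimension one $s=0$. Starting from $x^0=y_0$, we therefore get $x^k=y_{2k}$ and $\theta_k=\lambda_{2k}$, whence $|\theta_{k+1}-\theta_k|=\alpha/2$ for all $k$.
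\end{remark}

The rate $o(1/\sqrt k)$ cannot be replaced by any faster rate, even with constants that depend on $T$ and $x^0$. To see this, we use the familiar device of taking a direct sum of rotations (compare \cite[Section 6]{DY}).

\begin{proposition}\label{prop:slow}
Let $\alpha\in(0,1)$, $t\in[0,1]$, and let $\varepsilon_k>0$ tend to $0$. There exist a linear $\alpha$-averaged operator $T$ on a Hilbert space and a point $x^0$ such that $\limsup_{k\to\infty}\sqrt k\,\|Tx^k-x^k\|/\varepsilon_k=+\infty$.
\end{proposition}
\begin{proof}
Choose $k_1<k_2<\cdots$ with $\varepsilon_{k_n}\le4^{-n}$ and $q_n:=1/(2(2+a)k_n)\le4\alpha^2$. Let $T:=\bigoplus_nT_{q_n}$ act on $\ell^2(\mathbb C)$, regarded as a real Hilbert space, and let $x^0:=(2^{-n})_{n\ge1}$. Write $z_n$ for the multiplier of $T_{q_n}$, so that $2\operatorname{Re}(z_n-1)=-(1+a)q_n$. By \eqref{forms}, iteration $k$ multiplies the $n$th coordinate by
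\[
1+(2-t\delta_k)(z_n-1)+(1-t)(z_n-1)^2.
\]
The real part of this number is at least $1-(2+a)q_n=1-1/(2k_n)$. Hence the $n$th coordinate of $x^{k_n}$ has modulus at least $2^{-n-1}$. It follows that $\sqrt{k_n}\,\|u^{k_n}\|/\varepsilon_{k_n}\ge2^{n-1}/\sqrt{2(2+a)}$.
\end{proof}

\subsection{The worst-case residual}
Let $W_k$ be the supremum of $\|Tx^k-x^k\|/\|x^0-\hx\|$ over all real Hilbert spaces, all $\alpha$-averaged $T$, all $\hx\in\Fix(T)$ and all $x^0\ne\hx$. In this subsection we assume $t\le a$, and we set
\[
(p,c):=\begin{cases}(1,\,2(a-t)),&t<a,\\(2,\,\kappa),&t=a.\end{cases}
\]
Thus $P(q)=1-cq^p+O(q^{p+1})$ in both cases. The letter $C$ denotes positive constants that may change from line to line. These constants, and those implicit in $O(\cdot)$, depend only on $a$ and $t$.

Our aim is to show that, as long as $\rho_j\ge qX_j$, both $X_j$ and $\rho_j$ decay essentially at least as fast as they do for $T_q$. We first treat the distance.

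\begin{lemma}\label{lem:Xdecay}
Let $q\in(0,1]$, $\rho\ge qX>0$ and $\rho^+\ge qX^+$. Then $X^+\le\exp\big(-(1-Cq)cq^p\big)X$.
\end{lemma}
\begin{proof}
If $t<a$, let $y:=(a-t)q$. Lemma \ref{lem:fejer}$(ii)$ gives $X^+\le\frac{1-y}{1+y}X\le e^{-2y}X$, as required.

Let $t=a$, so that $a\le1$, and put $\Lambda:=(X-X^+)/\rho\ge0$. By \eqref{basic},
\[
\delta(1+a\theta)\rho=(1+a)\delta\rho-a\delta^2\rho\ge\frac{(1+a)^2}2\big(\|s\|^2+\delta^2\rho\big)-a\delta^2\rho\ge\frac{(1+a)^2}2\|s\|^2.
\]
Hence \eqref{dist} and \eqref{kappa} give $\|s\|^2/\rho\le\Lambda/\kappa$. By Lemma \ref{lem:fejer}$(i)$ and $\mu\le2\delta\rho$, each of $\delta$, $\gamma_0/\rho$ and $\mu/\rho$ is at most $C\Lambda$. Lemma \ref{lem:link} now yields
\[
q\le\Lambda/\kappa+C\Lambda(\Lambda+q).
\]
If $\Lambda\le\kappa q$, the last term is at most $Cq^2$. So in every case $\Lambda\ge\kappa q(1-Cq)$. It remains to note that $X^+=X-\Lambda\rho\le(1-q\Lambda)X\le e^{-q\Lambda}X$.
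\end{proof}

To treat the residual, we first show that it cannot change as a vector without losing length.

\begin{lemma}\label{lem:turn}
Let $\rho>0$ and $\ell:=1-\rho^+/\rho\in[0,1]$. Then
\[
\|u^+-u\|\le\varphi(\ell)\|u\|,\qquad\text{where}\quad\varphi(\ell):=2(\ell/c)^{1/(2p)}+C\ell^{1/p}.
\]
\end{lemma}
\begin{proof}
By homogeneity, we may assume $\rho=1$. If $t<a$, then \eqref{res2} and $u^+-u=b+d$ give $\ell\ge\frac{a-t}2\|u^+-u\|^2$, which proves the claim.

Let $t=a$ and $\sigma:=\|s\|$. Then \eqref{res2} reads
\begin{equation}\label{ell}
\ell\ge\mu+a\delta^2+a\|d-s\|^2.
\end{equation}
Thus $\mu=O(\ell)$, $\delta=O(\ell^{1/2})$ and $\|d-s\|=O(\ell^{1/2})$. From $2\delta=\mu+(1+a)(\delta^2+\sigma^2)$ we obtain
\[
\sigma=O(\ell^{1/4}),\qquad\delta=\frac{1+a}2\sigma^2+O(\ell).
\]
Since $u^+-u=2s+(d-s)-\delta u$, we also have
\begin{equation}\label{turn}
\|u^+-u\|=2\sigma+O(\ell^{1/2}).
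\end{equation}
Now $2\ip{u^+-u}u=-\ell-\|u^+-u\|^2=-4\sigma^2+O(\ell^{3/4})$, and therefore
\[
\ip{d-s}u=\ip{u^+-u}u+\delta=\frac{a-3}2\sigma^2+O(\ell^{3/4}).
\]
Returning to \eqref{ell}, we find
\[
\ell\ge a\delta^2+a\ip{d-s}u^2=\frac a4\big((1+a)^2+(a-3)^2\big)\sigma^4+O(\ell^{5/4})=\kappa\sigma^4+O(\ell^{5/4}).
\]
Hence $\sigma\le(\ell/\kappa)^{1/4}+C\ell^{1/2}$, and the claim follows from \eqref{turn}.
\end{proof}

On the other hand, iterates that stay close to $\hx$ must keep changing direction. Summation by parts makes this quantitative.

\begin{proposition}\label{prop:decay}
Let $q\in(0,1]$, and suppose that $\rho_j\ge qX_j>0$ for $m\le j\le m+n$. Then
\[
\max\Big\{\frac{X_{m+n}}{X_m},\frac{\rho_{m+n}}{\rho_m}\Big\}\le\exp\big(C\sqrt q-(1-C\sqrt q)\,cq^pn\big).
\]
\end{proposition}
\begin{proof}
We may assume $n\ge1$. The bound for $X_{m+n}/X_m$ follows from Lemma \ref{lem:Xdecay}. Let
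\[
\ell_j:=1-\frac{\rho_{j+1}}{\rho_j},\qquad\bar\ell:=\frac1n\sum_{j=m}^{m+n-1}\ell_j,\qquad H_j:=-\frac{\ip{u^j}{x^j-\hx}}{\rho_j}.
\]
Since $\rho_{m+n}/\rho_m\le e^{-n\bar\ell}$, it suffices to prove
\begin{equation}\label{goal}
n\bar\ell\ge(1-C\sqrt q)\,cq^pn-C\sqrt q.
\end{equation}
By \eqref{bracket} and the hypothesis, $0\le H_j\le q^{-1/2}$ for $m\le j\le m+n$. For $m\le j<m+n$, \eqref{forms} gives
\[
\rho_{j+1}H_{j+1}-\rho_jH_j+(2-\delta_j)\rho_j=-\ip{u^{j+1}-u^j}{x^{j+1}-\hx}.
\]
The right-hand side is at most $\varphi(\ell_j)\rho_j/\sqrt q$, by Lemma \ref{lem:turn} and $X_{j+1}\le X_j\le\rho_j/q$. We multiply by $\sqrt q/\rho_j$, and use $\sqrt qH_{j+1}\le1$ and the bound $\delta_j\le\sqrt{\ell_j/a}$ of Lemma \ref{lem:res}. This gives
\[
\sqrt q\,(2+H_{j+1}-H_j)\le\varphi(\ell_j)+\ell_j+\sqrt{q\ell_j/a}.
\]
The right-hand side is a concave function of $\ell_j$. Averaging over $j$ and applying Jensen's inequality, we obtain
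\begin{equation}\label{jensen}
2\sqrt q-\frac1n\le\varphi(\bar\ell)+\bar\ell+\sqrt{q\bar\ell/a}.
\end{equation}
If $\bar\ell\ge cq^p$, then \eqref{goal} is clear. Otherwise the right-hand side of \eqref{jensen} is at most $2(\bar\ell/c)^{1/(2p)}+Cq$, and so
\[
(\bar\ell/c)^{1/(2p)}\ge\sqrt q\,(1-y),\qquad y:=C\sqrt q+\frac1{2n\sqrt q}.
\]
Since $\max\{1-y,0\}^{2p}\ge1-2py$, we get $\bar\ell\ge cq^p(1-2py)$. This implies \eqref{goal}, because $q^{p-1/2}\le\sqrt q$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $\alpha\in(0,1)$, $a=(1-\alpha)/\alpha$ and $t\in[0,1]$. Then
\begin{align*}
\lim_{k\to\infty}k^{1/2}\,W_k&=\big(2e(a-t)\big)^{-1/2}&&\text{if }t<a,\\
\lim_{k\to\infty}k^{1/4}\,W_k&=\big(ea(a^2-2a+5)\big)^{-1/4}&&\text{if }t=a.
\end{align*}
Both limits are unchanged if the supremum defining $W_k$ is restricted to linear operators on $\bbR^2$.
\end{theorem}
\begin{proof}
Both formulas say that $(epck)^{1/p}W_k^2\to1$. For large $k$, take $q=(pck)^{-1/p}$ in Lemma \ref{lem:rot}. Then $W_k^2\ge qP(q)^k$ and $P(q)^k\to e^{-1/p}$. This proves the lower bound, using only linear operators on $\bbR^2$.

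For the upper bound, fix $\varepsilon\in(0,1)$. Choose $q_0\in(0,1]$ with $C\sqrt{q_0}\le\varepsilon$, where $C$ is the constant of Proposition \ref{prop:decay}. Consider any trajectory with $\rho_k>0$, so that $\rho_j,X_j>0$ for all $j\le k$. Let $q:=\min_{0\le j\le k}\rho_j/X_j$, and let the minimum be attained at $j=m$.

If $q\le q_0$, we apply Proposition \ref{prop:decay} to the distance on $[0,m]$ and to the residual on $[m,k]$:
\[
\frac{\rho_k}{X_0}=\frac{\rho_k}{\rho_m}\cdot q\cdot\frac{X_m}{X_0}\le e^{2\varepsilon}q\,e^{-(1-\varepsilon)cq^pk}\le e^{2\varepsilon}\big((1-\varepsilon)epck\big)^{-1/p}.
\]
The last step uses $\max_{q>0}qe^{-Aq^p}=(epA)^{-1/p}$ for $A>0$. If $q>q_0$, we apply the proposition with $q_0$ on $[0,k]$. Since $\rho_0\le4X_0$, this gives $\rho_k/X_0\le4\exp(\varepsilon-(1-\varepsilon)cq_0^pk)$.

Neither bound depends on the trajectory. Hence $\limsup_{k\to\infty}(epck)^{1/p}W_k^2\le e^{2\varepsilon}(1-\varepsilon)^{-1/p}$. Letting $\varepsilon\to0$ completes the proof.
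\end{proof}

For $t=0$, TKMA is the Picard iteration of $T^2$, and for $\alpha=1/2$ the first limit agrees with the formula of \cite{GY}. For $0<t<a$, the momentum term multiplies the asymptotic worst-case residual by $\sqrt{a/(a-t)}>1$. So averagedness alone gives TKMA no asymptotic worst-case advantage over the Picard iteration, and stronger guarantees must use more structure.

\subsection{Proximal gradient operators}
In this subsection, $T$ is the operator \eqref{PG}, $a=1-\beta L/2\in(0,1)$, and $t\in[0,1]$ is arbitrary. When $t>a$, the monotonicity statements in Lemmas \ref{lem:res} and \ref{lem:fejer} are not available. We replace them by the descent of a merit function over a pair of steps. Descent over pairs of steps was used in \cite{IM} for the proximal gradient method with alternated inertia.

Replacing $(f,g)$ by $(\beta f,\beta g)$, we assume in the lemmas and proofs below that $\beta=1$. Then $\nabla f$ is $2$-Lipschitz, so by \cite[Theorem 18.15]{BC},
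\begin{equation}\label{smooth}
\tfrac14\|\nabla f(y)-\nabla f(y')\|^2\le f(y)-f(y')-\ip{\nabla f(y')}{y-y'}\le\|y-y'\|^2,
\end{equation}
and $S:=\mI-\nabla f$ is nonexpansive. We define
\[
U(y):=f(y)+\ip{\nabla f(y)}{Ry}+\|Ry\|^2+g(Ty),\qquad\Psi(y):=U(y)+\tfrac12\|Ry\|^2.
\]
Both functions are finite everywhere, and they differ from the forward--backward envelope of \cite{PB} by multiples of $\|Ry\|^2$. By \eqref{smooth}, $F^*\le F(Ty)\le U(y)\le\Psi(y)$, with equality throughout when $y\in\Fix(T)$.

\begin{lemma}\label{lem:key}
For all $y,y'\in\mH$,
\[
U(y)-U(y')\ge\ip{Ry'}{y'-Ty}+\tfrac14\|\nabla f(y)-\nabla f(y')+2Ry\|^2.
\]
\end{lemma}
\begin{proof}
Since $-Ry'-\nabla f(y')=Sy'-Ty'\in\partial g(Ty')$, we have
\[
g(Ty)-g(Ty')\ge-\ip{Ry'+\nabla f(y')}{Ty-Ty'}.
\]
Add this to the first inequality in \eqref{smooth}, and write $G:=\nabla f(y)-\nabla f(y')$. Using $(y-y')-(Ty-Ty')=Ry'-Ry$, we obtain
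\[
U(y)-U(y')\ge\tfrac14\|G\|^2+\ip G{Ry}+\|Ry\|^2-\ip{Ry'}{Ty-Ty'+Ry'},
\]
which is the claimed inequality.
\end{proof}

Each half of a TKMA iteration has the form $y\mapsto Ty-\xi$, with $\xi=0$ for the first half and $\xi=ts$ for the second. The next lemma gives two estimates for such a step.

\begin{lemma}\label{lem:half}
Let $y'=Ty-\xi$, and put $r:=Ry$, $r':=Ry'$, $\Delta:=y'-y=r-\xi$ and $\zeta:=Ty'-Ty=r'-\xi$. Then, for every $\lambda\in[0,1/2]$,
\begin{align}
\Psi(y)-\Psi(y')&\ge\frac\lambda{1+4\lambda}\|r+r'\|^2+\Big(\frac12-\lambda\Big)\big(\|\Delta\|^2-\|\zeta\|^2\big)+\ip{r-2r'}\xi,\label{halfA}\\
\Psi(y)-\Psi(y')&\ge2\ip\Delta\xi-\|\Delta\|\|\xi\|.\label{halfB}
\end{align}
\end{lemma}
\begin{proof}
Let $\pi:=Sy'-Sy$. Since $\prox_g$ is firmly nonexpansive and $S$ is nonexpansive, $\|\zeta\|^2\le\ip\zeta\pi$ and $\|\pi\|\le\|\Delta\|$. Hence
\begin{equation}\label{firm}
\|\pi-\zeta\|^2\le\|\Delta\|^2-\|\zeta\|^2,\qquad\|\pi-2\zeta\|\le\|\Delta\|.
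\end{equation}
We have $\nabla f(y)-\nabla f(y')+2r=(\pi-\zeta)+r+r'$ and $\|r\|^2-\|r'\|^2=\|\Delta\|^2-\|\zeta\|^2+2\ip{r-r'}\xi$. Therefore Lemma \ref{lem:key} gives
\begin{equation}\label{half0}
\Psi(y)-\Psi(y')\ge\tfrac14\|(\pi-\zeta)+r+r'\|^2+\tfrac12\big(\|\Delta\|^2-\|\zeta\|^2\big)+\ip{r-2r'}\xi.
\end{equation}
Inequality \eqref{halfA} follows from the first bound in \eqref{firm} and the elementary inequality $\frac14\|w+w'\|^2+\lambda\|w\|^2\ge\frac\lambda{1+4\lambda}\|w'\|^2$, applied with $w=\pi-\zeta$ and $w'=r+r'$.

Substituting $r=\Delta+\xi$ and $r'=\zeta+\xi$, we can also write the right-hand side of \eqref{half0} as
\[
\tfrac14\|\pi+\Delta\|^2+\tfrac12\big(\|\Delta\|^2-\|\zeta\|^2\big)+2\ip\Delta\xi+\ip{\pi-2\zeta}\xi.
\]
Together with \eqref{firm}, this proves \eqref{halfB}.
\end{proof}

We now show that the decrease in the first half of an iteration outweighs any increase in the second.

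\begin{proposition}\label{prop:descent}
For every $t\in[0,1]$, we have $\Psi(x)-\Psi(x^+)\ge\eta\rho$, where $\eta:=a/72$.
\end{proposition}
\begin{proof}
We may assume $\rho>0$. Put
\[
\sigma:=\frac{\|s\|}{\|u\|},\qquad Q_1:=\frac{\Psi(x)-\Psi(Tx)}\rho,\qquad Q_2:=\frac{\Psi(Tx)-\Psi(x^+)}\rho.
\]
By \eqref{basic} and \eqref{range}, $\theta^2+\sigma^2\le1$ and $1+\theta\ge\frac{2a}{1+a}\ge a$. Lemma \ref{lem:half} applies to $Q_1$ with $(r,r',\xi)=(u,v,0)$, and to $Q_2$ with $(r,r',\xi)=(v,u^+,ts)$.

We first consider the case $\theta\ge-2/9$. Inequality \eqref{halfA} with $\lambda=1/2$ gives $Q_1\ge\frac16((1+\theta)^2+\sigma^2)$. Inequality \eqref{halfB}, in which $\Delta=\theta u+(1-t)s$, gives
\[
Q_2\ge2t(1-t)\sigma^2-t\sigma\big(|\theta|+(1-t)\sigma\big)\ge-\sigma|\theta|.
\]
Thus $6(Q_1+Q_2)\ge\Phi:=(1+\theta)^2+\sigma^2-6\sigma|\theta|$. If $\theta\in[-2/9,4/9]$, then $\Phi\ge(1+\theta)^2-9\theta^2\ge13/81$, where by concavity the last bound need only be checked at the endpoints. If $\theta\ge4/9$, then $2\sigma\theta\le1$ and $\sigma\le1-\theta^2/2$ give
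\[
\Phi=(\sigma-\theta)^2+(1-2\sigma\theta)+2\theta(1-\sigma)\ge\theta^3\ge64/729.
\]
In both situations $\Phi\ge1/12$, and hence $Q_1+Q_2\ge1/72\ge\eta$.

We next consider the case $\theta<-2/9$. Inequality \eqref{halfA}, with $\lambda=1/4$ for $Q_1$ and $\lambda=1/2$ for $Q_2$, gives
\begin{align}
Q_1&\ge\tfrac18\big((1+\theta)^2+\sigma^2\big)+\tfrac14(1-\theta^2-\sigma^2)\ge\tfrac14(1+\theta),\label{Q1}\\
\rho Q_2&\ge\tfrac16\|v+u^+\|^2+t\big(\|s\|^2-2\ip{u^+}s\big).\label{Q2}
\end{align}
If $\|s\|^2\ge2\ip{u^+}s$, then $Q_2\ge0$, and \eqref{Q1} proves the claim. Otherwise $s\ne0$ and $\omega:=\ip{u^+}s/(\|s\|\|u\|)>0$. Keeping only the component of $v+u^+$ along $s$ in \eqref{Q2}, and using $t\le1$, we get
\begin{equation}\label{Q2b}
Q_2\ge\tfrac16(\sigma+\omega)^2+\sigma^2-2\sigma\omega.
\end{equation}
To bound $\omega$, note that $Tx^+-Tx=u^++\theta u+(1-t)s$. Its component along $s$ is at most $\|x^+-x\|$, so
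\[
\big(\omega+(1-t)\sigma\big)^2\le(1+\theta)^2+(1-t)^2\sigma^2.
\]
Hence $0<\omega\le1+\theta$. Adding \eqref{Q2b} to the first inequality in \eqref{Q1}, we conclude that
\begin{align*}
Q_1+Q_2&\ge\tfrac18(1+\theta)^2+\tfrac14(1-\theta^2)+\tfrac1{24}(5\sigma-4\omega)^2-\tfrac12\omega^2\\
&\ge\tfrac18(1+\theta)(-1-5\theta)\ge\tfrac1{72}(1+\theta)\ge\eta.\qedhere
\end{align*}
\end{proof}

We still need an estimate for distances. Write $\Psi_k:=\Psi(x^k)$ and $h_k:=2-t\delta_k$. Since $h_k\ge1+\theta_k$, we have $h_k\in[a,2]$.

\begin{lemma}\label{lem:evi}
For all $z\in\mH$ and $k\ge0$,
\begin{equation}\label{evi}
\|x^{k+1}-Tz\|^2-\|x^k-Tz\|^2\le2h_k\big(\Psi(z)-\Psi_k\big)+10\rho_k.
\end{equation}
\end{lemma}
\begin{proof}
We drop the index $k$. Lemma \ref{lem:key} implies that
\begin{equation}\label{sub}
\ip{Ry}{y-Tz}\le U(z)-U(y)\qquad\text{for all }y,z\in\mH.
\end{equation}
The choice $(y,z)=(x,Tx)$ gives $U(Tx)\ge U(x)-(1+\theta)\rho$. The choices $y=x$ and $y=Tx$, with $z$ arbitrary, then give
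\[
\ip u{x-Tz}\le U(z)-U(x),\qquad\ip v{x-Tz}\le U(z)-U(Tx)-\theta\rho\le U(z)-U(x)+\rho.
\]
So both inner products are at most $\Psi(z)-\Psi(x)+\frac32\rho$. By \eqref{forms}, $x^+-x$ is a combination of $u$ and $v$ with nonnegative coefficients whose sum is $h\le2$. Expanding $\|x^+-Tz\|^2$ and using $\|x^+-x\|^2\le4\rho$, we obtain \eqref{evi}.
\end{proof}

To pass from these estimates to the last residual, we shall take iterates as comparison points in \eqref{evi}. This device is known from the last-iterate analysis of subgradient methods \cite{SZ}. Here we use it at both ends of a block of iterations at once.

\begin{lemma}\label{lem:last}
There is a constant $C_a$, depending only on $a$, such that for all $0\le m<n$,
\[
\rho_{n-1}\le\frac{C_a}{(n-m)^2}\sum_{i=m}^{n-1}(\Psi_i-F^*).
\]
\end{lemma}
\begin{proof}
Fix $n$. For $0\le j<n$, let
\[
M_j:=\Psi_j-\Psi_n,\qquad\tau_j:=\sum_{i=j}^{n-1}h_i,\qquad I_j:=\sum_{i=j}^{n-1}h_iM_i,\qquad V_j:=\sum_{i=j}^{n-1}\rho_i.
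\]
By Proposition \ref{prop:descent}, $0\le V_j\le M_j/\eta$. We sum \eqref{evi} over $k=j,\dots,n-1$, once with $z=x^j$ and once with $z=x^n$, and add the results. The left-hand sides add up to $-2\ip{x^n-x^j}{u^j+u^n}$, and the right-hand sides to $2\tau_jM_j-4I_j+20V_j$. Thus
\begin{equation}\label{HH}
2I_j\le\tau_jM_j+10V_j+\ip{x^n-x^j}{u^j+u^n}.
\end{equation}
By \eqref{equiv} and $\tau_j\ge a(n-j)$,
\[
\ip{x^n-x^j}{u^j}\le\sum_{i=j}^{n-1}2\|u^i\|\|u^j\|\le V_j+\frac{\tau_j\rho_j}a.
\]
Since $R$ is $2$-Lipschitz, \eqref{equiv} also gives $\|u^n\|\le5\|u^{n-1}\|$. Hence, by \eqref{sub},
\[
\ip{x^n-x^j}{u^n}=\ip{u^n}{x^n-Tx^j}+\ip{u^n}{u^j}\le U(x^j)-U(x^n)+\frac{\rho_j+\rho_n}2=M_j+\rho_n\le M_j+25V_j.
\]
Inserting these two bounds into \eqref{HH}, we obtain $2I_j\le(\tau_j+1+36/\eta)M_j+\tau_j\rho_j/a$.

Now let $K:=2/(a\eta)$, $K':=1+36/\eta+2K$ and $J_j:=I_j+KM_j\ge0$. The last inequality implies
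\[
2J_j\le(\tau_j+K')(M_j+\rho_j/a).
\]
For $j\le n-2$, Proposition \ref{prop:descent} and $h_j\le2$ give
\[
J_j-J_{j+1}=h_jM_j+K(\Psi_j-\Psi_{j+1})\ge h_j(M_j+\rho_j/a).
\]
Combining the two displays yields
\[
J_{j+1}\le\Big(1-\frac{2h_j}{\tau_j+K'}\Big)J_j\le\Big(\frac{\tau_{j+1}+K'}{\tau_j+K'}\Big)^2J_j.
\]
We iterate this from $j=m$ to $j=n-2$. Since $J_{n-1}\ge K\eta\rho_{n-1}\ge\rho_{n-1}$, $\tau_{n-1}\le2$ and $\tau_m\ge a(n-m)$, we get
\[
\rho_{n-1}\le\frac{(2+K')^2}{a^2(n-m)^2}\,J_m.
\]
Finally, $M_i\le\Psi_i-F^*$ gives $J_m\le(2+K)\sum_{i=m}^{n-1}(\Psi_i-F^*)$, which completes the proof.
\end{proof}

\begin{theorem}\label{thm:pg}
Let $T$ be the proximal gradient operator \eqref{PG} with any $\beta\in(0,2/L)$, and let $t\in[0,1]$. Then $\{x^k\}$ converges weakly to a minimizer of $F$, and
\[
\|Tx^k-x^k\|=o(1/k),\qquad\|x^{k+1}-x^k\|=o(1/k),\qquad F(Tx^k)-F^*=o(1/k).
\]
Moreover, there is a constant $C$, depending only on $\beta L$, such that for all $k\ge0$,
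\[
\|Tx^k-x^k\|\le\frac{CD}{k+1},\qquad F(Tx^k)-F^*\le\frac{CD^2}{\beta(k+1)}.
\]
\end{theorem}
\begin{proof}
We keep the normalization $\beta=1$; undoing it produces the factor $1/\beta$ in the last bound. Let $E_k:=\Psi_k-F^*\ge F(Tx^k)-F^*\ge0$. By \eqref{sub} with $(y,z)=(x^0,\hx)$ and by $\|u^0\|\le2D$, we have $E_0\le4D^2$. Proposition \ref{prop:descent} shows that $\{E_k\}$ is nonincreasing and that $\sum_k\rho_k\le4D^2/\eta$. Taking $z=\hx$ in \eqref{evi}, we get
\[
X_{k+1}+2aE_k\le X_k+10\rho_k.
\]
Hence $\{X_k\}$ converges for every $\hx\in\Fix(T)$, and Lemma \ref{lem:opial} gives weak convergence. The same inequality shows that $2a\sum_kE_k\le(1+40/\eta)D^2$, so both estimates for the objective error follow from Lemma \ref{lem:sum}.

We finally apply Lemma \ref{lem:last} with $n=k+1$. The choice $m=0$ gives $\|u^k\|\le CD/(k+1)$. The choice $m=\lfloor k/2\rfloor$ gives $\|u^k\|=o(1/k)$, because the tails of $\sum_kE_k$ tend to zero. The estimate for $\|x^{k+1}-x^k\|$ follows from \eqref{equiv}.
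\end{proof}

The order $1/k$ of the uniform residual bound is optimal for TKMA. Indeed, for large $k$, take $\mH=\bbR$, $g=0$ and $f(x)=\lambda x^2/2$ with $\beta\lambda=1/(2k+1)$. Then $x^k=(1-\beta\lambda)^{2k}x^0$, and so $|Tx^k-x^k|\ge|x^0|/(e(2k+1))$.

\section{Applications to image denoising and matrix completion}\label{sec:app}
In this section, we check that Theorem \ref{thm:pg} applies to the two numerical examples of \cite[Section 5]{HLLH}. Both were run with $t=1/2$.

\subsection{Image denoising}
Let $w$ be the noisy image, let $B$ be the first-order difference matrix, for which $\|B\|^2\le8$, and let $\phi$ be a positive multiple of the $\ell_1$ norm. Following \cite{MSX}, the total variation problem $\min_x\frac12\|x-w\|^2+\phi(Bx)$ is solved by $x=w-\lambda B^\top y$, where $\lambda>0$ and $y$ is a fixed point of
\[
Ty=(\mI-\prox_{\phi/\lambda})\big(Bw+(\mI-\lambda BB^\top)y\big).
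\]
By Moreau's decomposition, this is the operator \eqref{PG} with $\beta=1$, $f(y)=\frac\lambda2\|B^\top y\|^2-\ip{Bw}y$ and $g=(\phi/\lambda)^*$. The conjugate $g$ is the indicator function of a box, so $F$ has a minimizer, and we may take $L=8\lambda$. The value $\lambda=0.999/4$ used in \cite{HLLH} gives $a=0.001$, so $t=1/2$ violates \eqref{oldrange}. Theorem \ref{thm:pg} nevertheless gives convergence, with residual $o(1/k)$, for all $\lambda\in(0,1/4)$ and $t\in[0,1]$.

\subsection{Low-rank matrix completion}
Here $f(Y)=\frac12\|P_\Omega(Y-A)\|_F^2$, where $P_\Omega$ retains the observed entries of a matrix, and $g$ is the indicator function of a nuclear norm ball. Thus $L=1$, and the step size $\beta=1.99$ used in \cite{HLLH} gives $a=0.005$. Again $t=1/2$ violates \eqref{oldrange}. By Theorem \ref{thm:pg}, the iterates converge to a solution, and the residual and the objective error at the feasible points $Tx^k$ are $o(1/k)$. This is consistent with the observation in \cite{HLLH} that, in both examples, the residual of TKMA decays faster than $1/k$.

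\section{Conclusion}\label{sec:end}
We have shown that, for $t\in[0,1]$, TKMA converges on the class of $\alpha$-averaged operators exactly when $t\le(1-\alpha)/\alpha$. Its rate is $o(k^{-1/2})$ below this threshold and $o(k^{-1/4})$ at it, with no hypothesis on the momentum parameters, and in both cases we found the leading constant of the worst-case residual. For proximal gradient operators, TKMA converges at the rate $o(1/k)$ for all $t\in[0,1]$ and all step sizes in $(0,2/L)$. We have not determined $W_k$ for each finite $k$, and we have not optimized the constant in Theorem \ref{thm:pg}.

\end{document}
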